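# SCAN: A Stochastic Centroid Approximate Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Newton methods aim at rates that ignore the few largest Hessian eigenvalues. The guarantee for SPAN, a method of this kind, is local, uses full gradients, and needs batches that grow with those same eigenvalues. We propose SCAN, which removes outlying directions from both the optimization term and the noise term. Suppose the objective is $\mu$-strongly convex and has at most $m$ Hessian eigenvalues above $\tau$ at each point, with eigenvectors that may vary. Suppose the gradient noise has variance $\sigma^2$ outside an unknown $r$-dimensional subspace, has bounded kurtosis, and is dominated by the growth of the objective with constant $\nu$. From any starting point, SCAN reaches accuracy $\epsilon$ with $\tilde O(m\sqrt{\tau/\mu}+r+\sigma^2/(\mu\epsilon)+r\nu/\epsilon)$ gradients of convex sample losses. It needs no full gradient and no Lipschitz Hessian. The largest eigenvalue and the total variance enter only through logarithms. For $r\le m$ the bound is optimal up to logarithms.

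## 1 Introduction

Much of machine learning reduces to the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_i f_i(x),\tag{1}$$
where $i$ is uniform on $N$ training samples or is drawn from a population. Most solvers take steps $x_{t+1}=x_t-\eta_tP_tg_t$, with a gradient estimate $g_t$ and a preconditioner $P_t$.

First-order methods use $P_t=I$. For an $L$-smooth, $\mu$-strongly convex objective and gradient variance $\bar\sigma^2$, their optimal cost is $O(\sqrt{L/\mu}\log(1/\epsilon)+\bar\sigma^2/(\mu\epsilon))$ [9]. A few outlying directions can inflate both terms, because the noise is often largest where the curvature is.

Low-rank Newton methods choose $P_t$ to cancel the top $m$ eigenvalues. Let $\tau$ bound the remaining eigenvalues and put $\kappa=\tau/\mu$. For SPAN, Huang et al. [1, Theorem 4.2] state that
$$\|x_{t+1}-x^*\|\le c_1\|x_t-x^*\|+c_2\|x_t-x^*\|^2.\tag{2}$$
In the worst case $c_1=1-\Theta(\kappa^{-3})$, and $c_2$ is proportional to the Lipschitz constant $M$ of the Hessian. An iteration uses a full gradient and $O(m\log d)$ Hessian-vector products on a batch of size $\Theta(\kappa^2K^2\mu^{-2}\log d)$, where $K$ bounds the sample Hessians.

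Thus (2) is a contraction only near $x^*$, each iteration reads all the data, and the outliers return through $K$. Our aim is a guarantee free of these three restrictions. We obtain it with the *Stochastic Centroid Approximate Newton* method (SCAN). Our contributions are the following.

- We prove a global, dimension-free bound in which outlying curvature and outlying noise are paid for by their number, and only logarithmically by their size (Theorem 4.2).
- In the finite-sum setting of [1], we halve the error bound from any starting point. Up to logarithms, this takes no more gradient evaluations than one SPAN iteration at its prescribed batch size (Corollary 1).
- We prove lower bounds that match Theorem 4.2 up to logarithms (Theorem 4.3).

All bounds count gradient evaluations. We make no claim about running time.

## 2 Related Work

**Stochastic Newton Methods.** NewSamp [2] and SPAN [1] truncate a subsampled Hessian, and [3] gives a general analysis of such approximations. SketchySGD [4] combines a low-rank preconditioner with stochastic gradients, and its improved global rate is proved for quadratics. Doikov, Stich and Jaggi [5] assume, as we do, a pointwise bound on the $(m+1)$-th eigenvalue. With exact gradients they need $\tilde O(\kappa+M'D)$ iterations, where $M'$ is a quasi-self-concordance constant and $D$ is a diameter. Liu et al. [6] obtain $\tilde O(m+\sqrt\kappa)$ for quadratics. Their bounds for general convex functions depend polynomially on $M$, as do those of the accelerated stochastic Newton methods in [7, 8]. The bound for SCAN contains no such constant.

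**Stochastic Gradient Methods.** Accelerated stochastic approximation [9] pays for $L$ and $\bar\sigma^2$. Noise terms adapted to the curvature are known after a burn-in that is polynomial in the full condition number [10]. Full-matrix online methods [11, 12] measure gradients along the comparator, and our noise deflation follows this idea. Their bounds involve second moments of the gradients, whereas ours involves only the noise.

**Cutting-Plane and Bundle Methods.** These methods tolerate very large curvature. With exact oracles, their cost can be bounded through the dimension [13], the dimension of a fixed hidden subspace [14], or the number of smooth pieces [15]. The closest stochastic result is due to Marsden et al. [16]. For a convex problem of radius $R$ they obtain $\tilde O(d+d\bar\sigma^2R^2/\epsilon^2)$, and they remove the second factor $d$ for isotropic noise. They also observe that the noise in the direction of $x^*$ is what matters. SCAN has no factor $d$. Like SPAN, it evaluates a convex sample at two points, so it does not settle their question about one-point oracles.

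## 3 The Proposed SCAN Method

| Symbol | Description |
|---|---|
| $\Delta(x)$ | the gap $F(x)-F(x^*)$ |
| $\zeta_i(x)$ | the noise $\nabla f_i(x)-\nabla F(x)$ |
| $D_G(u,z)$ | $G(u)-G(z)-\langle\nabla G(z),u-z\rangle$ |
| $\Vert v\Vert_A$, $P_V$ | $(v^TAv)^{1/2}$, and the orthogonal projector onto $V$ |
| $\mu,\tau,L,m$ | curvature parameters (Assumption 2) |
| $\kappa,\ \ell,\ k$ | $\tau/\mu$, $\ \log(2+L/\tau)$, $\ 4(m+1)$ |
| $r,\sigma,\bar\sigma,\nu,\chi$ | noise parameters (Assumption 3) |
| $\bar r$ | $r\log(\bar\sigma^2/\sigma^2)$, and $0$ if $r=0$ |
| $\hat\sigma^2$ | $\sigma^2+\mu\nu\bar r$ |

*Table 1: Notation.*

Without a Lipschitz bound, the Hessian at one point says little about the Hessian nearby. SCAN therefore keeps a probability density for the location of $x^*$ and takes its preconditioner from that density. Three questions shape the design.

1. What replaces the inverse Hessian?
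2. How can curvature be learned from noisy gradients without bias?
3. How are the directions of large noise found?

### 3.1 Centroid Preconditioning

We maintain a log-concave density $\pi$, initially $\mathcal N(x_0,s^2I)$. To *reweight by $q$* means to replace $\pi$ by the density proportional to $e^{-q}\pi$. Gradients are taken at the mean $z$ of $\pi$, and its covariance $\Sigma$ is the preconditioner. This combines the center-of-gravity method (see [17]) with exponential weights under a Gaussian prior [18].

Each $q$ below is nonlinear along at most one direction. If the orthonormal columns of $U$ span these directions, then
$$\Sigma=U\Sigma_0U^T+s^2(I-UU^T),$$
which has the same form as SPAN's inverse. We also maintain a matrix $\Lambda$, initially $I/s^2$, such that $-\log\pi(x)-\frac12\|x\|_\Lambda^2$ is convex.

### 3.2 Robust Secant Update

A pilot gradient $h$ fixes the step weight. If $\|h\|_\Sigma$ is small, we reweight by a linear function. Otherwise we probe a point $z'$ in the direction $-\Sigma h$, as in the extragradient method [19]. If the gradient changes little, then $z'$ is better than $z$. If it changes a lot, we have found curvature, and we record it with the hinge
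$$\psi(y)=y+\max\{y,0\}.$$
The hinge uses the gradients of one fresh batch at both points. Convexity of that batch makes the update a valid lower model on average, in the spirit of model-based methods [20].

### 3.3 Noise Deflation

Before using a query point, we test whether its noise is small in the norm given by $\Lambda^{-1}$. If it is not, we shrink $\pi$ along a sampled noise vector. Below, $\hat\zeta$ denotes $(\nabla f_i(x)-\nabla f_j(x))/\sqrt2$ with fresh independent $i,j$.

**Algorithm 1: TEST$(x)$**

1. If $r=0$, pass.
2. Form $O(\log(1/p))$ averages of $\lceil16\chi\rceil$ samples of $\|\hat\zeta\|^2_{\Lambda^{-1}}$. Let $\hat Q$ be their median.
3. If $\hat Q\le\theta^2$, pass.
4. Otherwise draw a new $\hat\zeta$ and put $v=\hat\zeta/(2\chi\hat Q)^{1/2}$. Reweight by $\frac12\langle v,\cdot-x_0\rangle^2$, add $vv^T$ to $\Lambda$, and fail.

The error probability $p$ is set in Appendix B.2.

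### 3.4 Details of SCAN

A stage receives a point $x_0$ and a radius $R$. Fix $c=1/4000$ and $\eta=10^{-8}$, and set
$$\xi=\frac{\mu R^2}{20000},\qquad T=\Big\lceil\sqrt{\frac{22\tau R^2}{\eta\ell\xi}}\Big\rceil,\qquad n=\Big\lceil k\ell+\frac{\chi\bar r}T\Big\rceil,$$
$$s^2=\frac{R^2}{nT},\qquad\theta^2=16s^2\hat\sigma^2,\qquad b=1+\Big\lfloor\frac{2\theta^2}{\eta^2\xi^2}\Big\rfloor.$$
Acceleration comes from contracting the objective, as in [21]. Iteration $t$ works with
$$y_t(z)=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z,\qquad G_t(z)=\frac{t(t+1)}{2T\xi}F(y_t(z)).$$
We write $G_{t,B}$ when $F$ is replaced by the average of $f_i$ over a batch $B$. Every batch consists of $b$ fresh independent samples.

**Algorithm 2: One stage of SCAN**

Set $\pi=\mathcal N(x_0,s^2I)$ and $\Lambda=I/s^2$. For $t=1,\dots,T$, set $A=n$ and $\bar w=0$, and repeat the following *step* while $A>0$.

1. Compute the mean $z$ and covariance $\Sigma$ of $\pi$. If TEST$(y_t(z))$ fails, abort the step.
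2. Draw $B_1$ and put $h=\nabla G_{t,B_1}(z)$. Set $a=\min\{1,A\}$, $\beta=0$ and $w=z'=z$.
3. If $a\|h\|_\Sigma>c$, do the following.
   - Set $a=c/\|h\|_\Sigma$ and $z'=z-\Sigma h/(40\|h\|_\Sigma)$.
   - If TEST$(y_t(z'))$ fails, abort the step.
   - Draw $B_2$ and put $h'=\nabla G_{t,B_2}(z')$.
   - If $\|h'-h\|_\Sigma\le\frac12\|h\|_\Sigma$, set $w=z'$. Otherwise set $\beta=c/(6\|h'-h\|_\Sigma)$.
4. Draw $B$, put $g=\nabla G_{t,B}(z)$ and $g'=\nabla G_{t,B}(z')$, and reweight by
$$q(x)=a\langle g,x-z\rangle+\beta\,\psi(\langle g'-g,x-z'\rangle).$$
5. Add $aw/n$ to $\bar w$ and subtract $a$ from $A$.

When $A=0$, set $x_t=y_t(\bar w)$. The stage returns $x_T$.

Given a bound $\Delta_0$ on the initial gap, SCAN runs stages $j=0,\dots,j_0-1$, where $j_0=\lceil\log_2(10\Delta_0/\epsilon)\rceil$. Stage $j$ starts from the previous output and uses $R^2=2^{1-j}\Delta_0/\mu$.

The *confined* version of a stage begins each step by reweighting by $\langle v,\cdot-x_0\rangle$, where $v$ minimizes $\log\mathbb E_\pi e^{-\langle v,x-x_0\rangle}+R\|v\|$. This keeps the queries near $x_0$.

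**Iteration Efficiency.** A step uses at most four batch gradients and two tests. The moments of $\pi$ reduce to integrals whose dimension is at most the number of steps taken. As is usual for center-of-gravity methods, we treat them as exact.

| Algorithm | Cost, without logarithms | Setting |
|---|---|---|
| Accelerated SGD [9] | $\sqrt{L/\mu}+\bar\sigma^2/(\mu\epsilon)$ | global |
| Stochastic cutting planes [16] | $d+d\bar\sigma^2R^2/\epsilon^2$ | global, convex |
| SPAN [1] | $\kappa^3(N+m\kappa^2K^2/\mu^2)$ | local, Lipschitz Hessian |
| SCAN (Theorem 4.2) | $m\sqrt\kappa+r+\sigma^2/(\mu\epsilon)+r\nu/\epsilon$ | global, $\chi=O(1)$ |
| SCAN (Corollary 1) | $N+m\sqrt\kappa+\delta^2/\mu^2$, with $\delta\le K$ | global, finite sum |

*Table 2: Sample gradient evaluations needed to reach accuracy $\epsilon$.*

## 4 Theoretical Results

We state the assumptions, then a low-rank approximation lemma, then the convergence theorem and its lower bound. Proofs are in Appendix B. The algorithm knows the scalar parameters, but no eigenvector and no subspace.

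**Assumption 1** (Convex Samples). Each $f_i$ is convex and differentiable, and $\mathbb E\nabla f_i=\nabla F$. A sampled $\nabla f_i$ can be evaluated at more than one point.

**Assumption 2** (Few Outlying Eigenvalues). $F$ is twice continuously differentiable. For some $m\ge1$ and $0<\mu\le\tau\le L$, every Hessian $\nabla^2F(x)$ has its eigenvalues in $[\mu,L]$, and at most $m$ of them exceed $\tau$.

**Assumption 3** (Few Outlying Noise Directions). There is a subspace $W$ of dimension $r\ge0$ with $\mathbb E\|P_{W^\perp}\zeta_i(x)\|^2\le\sigma^2$ for all $x$. If $r\ge1$, there are also $\bar\sigma\ge\sigma>0$, $\nu>0$ and $\chi\ge3$ such that, for all $x$ and $y$,
$$\mathbb E\|\zeta_i(x)\|^2\le\bar\sigma^2,\qquad\mathbb E\langle\zeta_i(x),y-x^*\rangle^2\le\nu\Delta(y),$$
$$\mathbb E\langle\zeta_i(x),y\rangle^4\le\chi\big(\mathbb E\langle\zeta_i(x),y\rangle^2\big)^2.$$

Assumption 2 allows the top eigenvectors to move, as they do for a sharp softmax of $m$ smooth, strongly convex functions. For $r=0$, Assumption 3 is the ordinary variance bound. For $r\ge1$, it permits large noise in directions where $F$ grows quickly.

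**Lemma 4.1.** *Let $G$ be twice continuously differentiable and strongly convex. Suppose every $\nabla^2G(z)$ has norm at most $L'$ and has at most $m$ eigenvalues above $\tau'$. For every $u$ and every $\eta>0$, there is a subspace $V$ of dimension at most $k$ such that, for all $z$, the vector $p=\nabla G(z)-\nabla G(u)$ satisfies*
$$\|P_{V^\perp}p\|^2+\frac{\tau'}{L'}\|P_Vp\|^2\le\frac{11k\tau'}\eta\big(\eta+D_G(u,z)\big)^2.$$

This takes the place of SPAN's Hessian approximation bound. Although the eigenvectors move, one subspace nearly contains all gradient differences at a given scale. The subspace is used only in the analysis.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold, $\Delta(x_0)\le\Delta_0$ and $0<\epsilon\le\Delta_0$. Put*
$$\mathcal T=\big(m\sqrt{\kappa\ell}+m\ell+\chi\bar r\big)\log(2\Delta_0/\epsilon).$$
*With probability at least $2/3$, SCAN returns a point $x$ with $\Delta(x)\le\epsilon$ after*
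$$O\Big(\chi\mathcal T\log(2\mathcal T)+\frac{\sigma^2}{\mu\epsilon}+\frac{\nu\bar r}\epsilon\Big)$$
*sample gradient evaluations. For $r=0$ the count is $O(\mathcal T+\sigma^2/(\mu\epsilon))$. All hidden constants are absolute.*

For example, add $\frac12x^THx$ to a function satisfying Assumption 2, where $H\succeq0$ is unknown and has rank $m$ and norm $L$. Let the noise be additive with law $\mathcal N(0,H)$. The bound of [9] is then at least $\sqrt{L/\mu}+L/(\mu\epsilon)$. Theorem 4.2 applies with $2m$ outliers, $r=m$, $\nu=2$ and $\sigma^2=\mu\epsilon$, and it gives $\tilde O(m\sqrt\kappa+m/\epsilon)$.

The next statement specializes to the setting of [1].

**Corollary 1.** *Let (1) be a finite sum satisfying Assumptions 1 and 2. Suppose $\mathbb E\|\zeta_i(x)-\zeta_i(y)\|^2\le\delta^2\|x-y\|^2$ for all $x,y$. Given $x_0$, $R\ge\|x_0-x^*\|$ and $p\in(0,\frac12]$, one full gradient and*
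$$O\big((m\sqrt{\kappa\ell}+m\ell+\delta^2/\mu^2)\log(1/p)\big)$$
*sample gradients yield a point within $R/2$ of $x^*$ with probability at least $1-p$.*

*It suffices that the eigenvalue bounds of Assumption 2 hold within distance $(2+\kappa^{1/4})R$ of $x_0$, provided $F$ is strongly convex on $\mathbb R^d$ with some modulus.*

**Remark.** The bounded Hessian assumption of [1] gives $\delta\le K$. The corollary therefore replaces the factor $1-\Theta(\kappa^{-3})$ in (2) by a halving of the error bound, and it has no quadratic term. If SPAN's batch is capped at $N$, we can instead use exact gradients. A halving then costs $\tilde O(Nm\sqrt\kappa)$, against $\tilde O(Nm\kappa^3)$ for SPAN. When $\delta$ is of order $K$, SVRG [22] can be cheaper than the corollary. The gain over SVRG occurs when $\delta\ll K$.

**Theorem 4.3.** *Let $m\ge6$, $\kappa\ge22$, $L\ge m^2\tau$, $\bar\sigma^2\ge\sigma^2+\mu\nu r$ and $\epsilon\le\Delta_0/2000$. Suppose a randomized algorithm uses at most $\mathcal Q$ evaluations and reaches accuracy $\epsilon$ with probability at least $2/3$ on every instance of Theorem 4.2, in every dimension. Then*
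$$\mathcal Q+1=\Omega\Big(m\sqrt\kappa+\frac{\sigma^2}{\mu\epsilon}+\frac{r\nu}\epsilon\Big).$$

In this range, Theorem 4.2 is optimal up to logarithms whenever $r\le m$ and $\chi=O(1)$. The condition $L\ge m^2\tau$ says exactly that $m\sqrt\kappa\le\sqrt{L/\mu}$.

## 5 Conclusion and Future Work

SCAN turns the local guarantee of SPAN into a global, accelerated and fully stochastic one. It also removes outlying directions from the noise term.

The method is theoretical. Its constants are large, it uses exact moments of log-concave densities, and we report no experiments. Matching its oracle bound with arithmetic as cheap as SPAN's remains open. So does allowing the noise subspace $W$ to move, as the curvature subspace already may.

## References

1. X. Huang et al. SPAN: A stochastic projected approximate Newton method. arXiv:2002.03687.
2. M. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. NeurIPS, 2015.
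3. H. Ye, L. Luo, Z. Zhang. Approximate Newton methods. JMLR, 2021.
4. Z. Frangella, P. Rathore, S. Zhao, M. Udell. SketchySGD: Reliable stochastic optimization via randomized curvature estimates. arXiv:2211.08597.
5. N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.
6. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
7. A. Agafonov et al. Advancing the lower bounds: An accelerated, stochastic, second-order method with optimal adaptation to inexactness. arXiv:2309.01570.
8. A. Agafonov et al. Matching the lower bounds: Stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693.
9. S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim., 2013.
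10. R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606.
11. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
12. Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.
13. M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
14. E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
15. Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I. arXiv:2601.14680.
16. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
17. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
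18. D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.
19. G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody, 1976.
20. H. Asi, J. Duchi. Stochastic (approximate) proximal point methods. SIAM J. Optim., 2019.
21. N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.
22. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
23. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
24. S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
25. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

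## A Some Important Lemmas

**Lemma A.1** ([23, Section 5]). *A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|X|>t)\le e^{1-t}$.*

We call such a variable *standard*.

**Lemma A.2** (Brascamp–Lieb inequality and Gaussian concentration, see [24]). *Suppose $-\log\pi-\frac12\|\cdot\|_\Lambda^2$ is convex. Then the covariance of $\pi$ is at most $\Lambda^{-1}$. If $\varphi$ is $C$-Lipschitz for $\|\cdot\|_\Lambda$, then $\log\mathbb E_\pi e^\varphi\le\mathbb E_\pi\varphi+C^2/2$.*

**Lemma A.3.** *Let $X_1,X_2$ be standard, not necessarily independent. Then $\mathbb E\psi(X_2)\ge1/8$. If $|Y|\le c(|X_1|+|X_2|)$, then $\frac12\log\mathbb Ee^{-2Y}\le-\mathbb EY+24c^2$.*

*Proof.* The density bound gives $\mathbb E|X_2|\ge1/4$, and $\mathbb E\psi(X_2)=\frac12\mathbb E|X_2|$.

Since $e^y\le1+y+\frac12y^2e^{|y|}$, we have $\frac12\log\mathbb Ee^{-2Y}\le-\mathbb EY+\mathbb E[Y^2e^{2|Y|}]$. By convexity, the last term is at most $4c^2\max_j\mathbb E[X_j^2e^{4c|X_j|}]$. Each $|X_j|$ is stochastically dominated by one plus a unit exponential variable. Hence that expectation is at most $5e^{4c}(1-4c)^{-3}<6$. ∎

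**Lemma A.4.** *Let $\pi$ be a density maintained by the algorithm, $\rho=\mathcal N(x^*,S)$ and $\Phi=\mathrm{KL}(\rho\,\|\,\pi)$.*

*(a) Reweighting by $q$ changes $\Phi$ by $\mathbb E_\rho q+\log\mathbb E_\pi e^{-q}$.*

*(b) Replacing $S$ by $S_+$, where $0\prec S_+\preceq S$, increases $\Phi$ by at most $\frac12\log\det(SS_+^{-1})$.*

*(c) The extra reweighting of the confined version puts the mean within $R$ of $x_0$. If $\|x^*-x_0\|\le R$, it does not increase $\Phi$.*

*Proof.* Part (a) follows from the definition of KL.

For (b), $\mathcal N(x^*,S)$ is obtained from $\mathcal N(x^*,S_+)$ by adding independent centered noise. Since $-\log\pi$ is convex, the replacement does not increase $\mathbb E_\rho[-\log\pi]$. The entropy of $\rho$ falls by the stated amount.

For (c), the minimizer $v$ exists because $\pi$ has full support. Its optimality condition says that the new mean lies in $x_0+R\,\partial\|v\|$. By (a), $\Phi$ changes by at most the minimum value, which is at most the value $0$ at $v=0$. ∎

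## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

Let $G^*$ be the convex conjugate of $G$, and put
$$\phi(p)=G^*(\nabla G(u)+p)-G^*(\nabla G(u))-\langle u,p\rangle.$$
This function is convex, nonnegative and twice continuously differentiable, with $\phi(0)=0$. At $p=\nabla G(z)-\nabla G(u)$ we have
$$\phi(p)=D_G(u,z),\qquad\nabla^2\phi(p)=\nabla^2G(z)^{-1}.$$
So $\nabla^2\phi$ has at most $m$ eigenvalues below $1/\tau'$. The set $C=\{\phi\le\eta\}$ is compact and convex with $0$ in its interior, and $\|p\|^2\le2L'\eta$ on $C$.

We claim that some $V$ of dimension at most $k$ satisfies $\|P_{V^\perp}p\|^2\le10k\tau'\eta$ on $C$. If $d\le k$, take $V=\mathbb R^d$.

Otherwise choose a $d\times k$ matrix $Z$ with columns in $C$ that maximizes $\det(Z^TZ)$. Let $\varrho>0$ be the smallest distance from a column to the span of the other columns, and let $V$ be that span. By maximality, every point of $C$ is within $\varrho$ of $V$.

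The diagonal entries of $(Z^TZ)^{-1}$ are the inverse squares of these distances, so its trace is at most $k/\varrho^2$. Hence at most $k/4$ eigenvalues of $Z^TZ$ are below $\varrho^2/4$.

We now use a maximum principle for partially convex functions (compare [5, Proposition 2.4]). Consider
$$\Gamma(w)=\phi(Zw)-\frac{\varrho^2}{10\tau'}\|w\|^2$$
on the probability simplex in $\mathbb R^k$. At each point, the form $Z^T\nabla^2\phi\,Z$ is at least $\varrho^2/(4\tau')$ on a subspace of codimension at most $k/4+m$. The Hessian of $\Gamma$ is positive definite on that subspace.

Let a maximizer $w$ of $\Gamma$ have $j$ positive coordinates. The Hessian at $w$ is negative semidefinite on a subspace of dimension $j-1$. Therefore $j\le k/4+m+1=k/2$, and so $\|w\|^2\ge2/k$. Since $Zw\in C$, comparison with the center of the simplex gives
$$\eta-\frac{\varrho^2}{10\tau'}\cdot\frac2k\ \ge\ \Gamma(w)\ \ge\ \Gamma(\mathbf 1/k)\ \ge\ -\frac{\varrho^2}{10\tau'k}.$$
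Thus $\varrho^2\le10k\tau'\eta$, which proves the claim.

On $C$, the left side of the lemma is therefore at most $10k\tau'\eta+2\tau'\eta\le11k\tau'\eta$. For general $p$, convexity gives $\eta p/(\eta+\phi(p))\in C$, and the lemma follows by scaling. ∎

### B.2 Proof of Theorem 4.2

The vector $\hat\zeta$ has the covariance of $\zeta_i(x)$, and its kurtosis in any direction is at most $(\chi+3)/2\le\chi$. Put $Q=\mathbb E\|\hat\zeta\|^2_{\Lambda^{-1}}$. Minkowski's inequality gives
$$\mathbb E\|\hat\zeta\|^4_{\Lambda^{-1}}\le\chi Q^2.\tag{3}$$
By the inequalities of Chebyshev and Hoeffding, $Q/2\le\hat Q\le2Q$ with probability at least $1-p$.

We first analyze an *idealized* run, in which any estimate outside this range is replaced by $Q$. A step is *aborted* if a test fails. A completed step is a *probe* if it enters line 3, and *plain* otherwise. Put $\gamma=10^{-6}$.

**Part 1: the number of aborted steps.** There are none if $r=0$. Otherwise define
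$$S_0=s^2\Big(P_{W^\perp}+\frac{\sigma^2}{\bar\sigma^2}P_W\Big),\qquad\Psi=\operatorname{tr}(S_0\Lambda)-\log\det(S_0\Lambda)-d\ \ge0.$$
At the start of a stage, $\Psi\le\bar r$. A failed test changes $\Psi$ by $\|v\|_{S_0}^2-\log(1+\|v\|^2_{\Lambda^{-1}})$.

We have $\mathbb E\|\hat\zeta\|^2_{S_0}\le2s^2\sigma^2\le\theta^2/8<\hat Q/8$. Put $\varrho=Q/\hat Q\in[\frac12,2]$. By (3) and $\log(1+y)\ge y-y^2/2$, the expected change is at most
$$\frac1{2\chi}\Big(\frac18-\varrho+\frac{\varrho^2}4\Big)\le-\frac1{8\chi}.$$
So the number $J_{\rm ab}$ of aborted steps in a stage satisfies
$$\mathbb EJ_{\rm ab}\le8\chi\bar r\le8nT.\tag{4}$$

**Part 2: the potential.** Let $\rho=\mathcal N(x^*,S)$ and $\Phi=\mathrm{KL}(\rho\,\|\,\pi)\ge0$. Initially $S=s^2I$, so $\Phi=\|x_0-x^*\|^2/(2s^2)$. We shrink $S$ on two kinds of occasion, and both preserve $S\preceq\Lambda^{-1}\preceq s^2I$.

*At the start of iteration $t$.* Apply Lemma 4.1 to $G_t$ with $u=x^*$, $\tau'=2\tau/(T\xi)$ and $L'=2L/(T\xi)$. Add $\frac L{\tau s^2}P_V$ to $S^{-1}$. By Lemma A.4(b), $\Phi$ rises by at most $k\ell/2\le n/2$.

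Now $S\preceq s^2(P_{V^\perp}+\frac\tau LP_V)$, and the choice of $n$ and $T$ gives $11k\tau's^2\le\eta$. Throughout the iteration we therefore have
$$\|\nabla G_t(z)-\nabla G_t(x^*)\|_S\le\eta+D_{G_t}(x^*,z)\quad\text{for all }z.\tag{5}$$

*At a failed test.* Add $vv^T$ to $S^{-1}$. The quadratic penalty is nonnegative, so its normalizing term in Lemma A.4(a) is at most $0$. By parts (a) and (b) of that lemma, $\Phi$ rises by at most $\|v\|^2_{\Lambda^{-1}}+\frac12\langle v,x^*-x_0\rangle^2$, with $\Lambda$ taken before the update. By Assumption 3, the expected rise is at most
$$C_{\rm ab}=1+\frac{\nu\Delta(x_0)}{4\chi\theta^2}.\tag{6}$$
For $r=0$ put $C_{\rm ab}=0$.

**Part 3: one step.** Condition on the past and write $G=G_t$. Let $\Omega$ be the sum of the $\Lambda^{-1}$-norms of the errors in $h,h',g,g'$, counting only those that are evaluated.

Each of these is evaluated at a point with $Q\le2\theta^2$. For $r\ge1$ this holds because the test passed, and for $r=0$ because $Q\le s^2\sigma^2$. Since $\nabla G(z)=\frac t{T\xi}\nabla F(y_t(z))$, each error has second moment at most $2\theta^2/(\xi^2b)\le\eta^2$. Thus
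$$\mathbb E\Omega\le4\eta,\qquad\mathbb E\Omega^2\le16\eta^2.\tag{7}$$
In a completed step, $a\le1$ and $\beta\le a/3$. We bound three quantities.

*The mean of $q$ under $\rho$.* Convexity of $G_B$ and the three-point identity give
$$\langle g'-g,x^*-z'\rangle\le D_{G_B}(x^*,z)-D_{G_B}(x^*,z').$$
Both divergences are nonnegative, so
$$\psi(\langle g'-g,x^*-z'\rangle)\le2D_{G_B}(x^*,z)-D_{G_B}(x^*,z').$$
Averaging over $\rho$, instead of evaluating at $x^*$, adds at most $\frac12\|g'-g\|_S$ to the hinge. Write $D=D_G(x^*,z)$ and $D'=D_G(x^*,z')$. By (5),
$$\|g'-g\|_S\le2\eta+D+D'+\Omega.$$
The quantities $a,\beta,z'$ are fixed before $B$ is drawn. Hence
$$\begin{aligned}\mathbb E_B\mathbb E_\rho q&\le a\big(G(x^*)-G(z)-D\big)+\beta(2D-D')+\tfrac\beta2\big(2\eta+D+D'+\mathbb E_B\Omega\big)\\&\le a\big(G(x^*)-G(z)\big)+\tfrac13\eta+\tfrac16\mathbb E_B\Omega.\end{aligned}\tag{8}$$

*The normalizing constant.* Let $q_0$ be $q$ with $g,g'$ replaced by $h,h'$. Then $q\ge q_0-\varphi$, where
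$$\varphi(x)=a|\langle g-h,x-z\rangle|+2\beta|\langle g'-g-h'+h,x-z'\rangle|$$
and the second term is absent if $\beta=0$. This function is $2\Omega$-Lipschitz for $\|\cdot\|_\Lambda$. Also $\mathbb E_\pi\varphi\le2\Omega$, because $\Sigma\preceq\Lambda^{-1}$ and $\|z'-z\|_{\Sigma^{-1}}\le1/40$. The Cauchy–Schwarz inequality and Lemma A.2 give
$$\log\mathbb E_\pi e^{-q}\le\tfrac12\log\mathbb E_\pi e^{-2q_0}+2\Omega+4\Omega^2.$$

Linear images of $\pi$ are log-concave. If $\beta=0$, then $q_0$ is a standard variable multiplied by $a\|h\|_\Sigma\le c$. If $\beta>0$, then
$$q_0=cX_1+\tfrac c6\psi(X_2+e)\ \ge\ cX_1+\tfrac c6\psi(X_2)-\tfrac c{120},$$
with $X_1,X_2$ standard and a constant $|e|\le1/40$. Since $\frac1{48}-\frac1{120}=\frac1{80}$, Lemma A.3 gives in both cases
$$\log\mathbb E_\pi e^{-q}\le24c^2-\tfrac c{80}\mathbf 1_{\beta>0}+2\Omega+4\Omega^2.\tag{9}$$

*The recorded point.* In a probe with $\beta=0$ we have $w=z'$, and convexity gives
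$$a\big(G(w)-G(z)\big)\le a\langle\nabla G(z'),z'-z\rangle\le\frac a{40}\big(-\|h\|_\Sigma+\|h'-h\|_\Sigma+\Omega\big)\le-\frac c{80}+\frac\Omega{40}.\tag{10}$$
In all other completed steps, $w=z$.

Every probe thus gains $c/80=3.125\gamma$, through either (9) or (10). By (7), the remaining error terms in (8)–(10) have total expectation at most $24c^2+10\eta=1.6\gamma$. Setting $a=0$ in aborted steps and using Lemma A.4(a), we obtain
$$\mathbb E\big[\Phi_+-\Phi+a(G(w)-G(x^*))\big]\le-\gamma+3\gamma\,\mathbb P(\text{plain or aborted})+C_{\rm ab}\,\mathbb P(\text{aborted}).\tag{11}$$

**Part 4: one stage.** An iteration has at most $n$ plain steps, since each has weight $1$ unless it ends the iteration. The weights sum to at most $n$, and $G_t$ is bounded below.

Sum (11) over the first $j$ steps of the iteration, stopping when it ends. Together with (4) and $\Phi\ge0$, this bounds the expected number of steps uniformly in $j$. So the iteration ends almost surely, and Fatou's lemma lets $j\to\infty$.

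At the end the weights sum to $n$. Convexity then gives
$$\sum a\big(G_t(w)-G_t(x^*)\big)\ge n\big(G_t(\bar w)-G_t(x^*)\big)\ge\frac n{2T\xi}\big(t(t+1)\Delta(x_t)-t(t-1)\Delta(x_{t-1})\big).$$
These terms telescope over $t$. With $J$ the number of steps in the stage,
$$\mathbb E\Big[\frac{nT}{2\xi}\Delta(x_T)+\gamma J\Big]\le\frac{\|x_0-x^*\|^2}{2s^2}+\Big(\frac12+3\gamma\Big)nT+(C_{\rm ab}+3\gamma)\,\mathbb EJ_{\rm ab}.$$
Insert (4) and (6), use $\theta^2\ge16s^2\mu\nu\bar r$, and divide by $nT$:
$$\mathbb E\Big[\frac{\Delta(x_T)}{2\xi}+\frac{\gamma J}{nT}\Big]\le9+\frac{\|x_0-x^*\|^2}{2R^2}+\mathbf 1_{r\ge1}\frac{\Delta(x_0)}{8\mu R^2}.\tag{12}$$
The parameters satisfy
$$nT=O\big(m\sqrt{\kappa\ell}+m\ell+\chi\bar r\big),\qquad nTb=O\Big(nT+\frac{\hat\sigma^2}{\mu^2R^2}\Big).\tag{13}$$

**Part 5: restarts.** Suppose stage $j$ starts with expected gap at most $2^{-j}\Delta_0=\mu R^2/2$. By strong convexity, the right side of (12) has expectation at most $10$. The stage therefore ends with expected gap at most $20\xi\le2^{-j-1}\Delta_0$, and it takes at most $10nT/\gamma$ steps in expectation. By induction, the final expected gap is at most $\epsilon/10$.

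By (13) and a geometric sum, the batches use $O(\mathcal T+\hat\sigma^2/(\mu\epsilon))$ gradients in expectation.

The expected number of tests is at most $20j_0nT/\gamma$. Choose $p=\gamma/(200j_0nT)$. The real run then differs from the idealized one with probability at most $1/10$. The tests use $O(\chi\mathcal T\log(2\mathcal T))$ gradients in expectation, and none if $r=0$.

Finally, apply Markov's inequality to the gap and to the cost, each with failure probability $1/10$. The total failure probability is at most $3/10$. ∎

### B.3 Proof of Corollary 1

Compute $\nabla F(x_0)$ and, as in SVRG [22], replace $f_i(x)$ by $f_i(x)-\langle\zeta_i(x_0),x\rangle$. These functions are convex with mean $F$, and each of their gradients costs two evaluations. Within distance $2R$ of $x_0$, their gradient variance is at most $4\delta^2R^2$.

Run a confined stage with $r=0$ and $\sigma=2\delta R$. By Lemma A.4(c) and $\|z'-z\|\le s\le R$, all iterates and queries stay in that ball, and the extra reweighting does not raise $\Phi$. So (12) holds with right side at most $10$. This gives $\mathbb E\|x_T-x^*\|^2\le R^2/500$ and $\mathbb EJ\le10nT/\gamma$.

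Stop the stage after $80nT/\gamma$ steps, returning $x_0$ if it has not finished. Its output is within $R/6$ of $x^*$ with probability at least $3/4$.

Following [17], repeat $O(\log(1/p))$ times and return an output that lies within $R/3$ of more than half of the outputs. With probability at least $1-p$, a majority lie within $R/6$ of $x^*$. Such an output then exists and is within $R/2$ of $x^*$. The cost follows from (13).

For the last claim, the proof of Lemma 4.1 uses the eigenvalue bounds only where $D_G(u,z)\le\eta$. For $G_t$, the corresponding points $x=y_t(z)$ satisfy
$$D_F(y,x)\le\eta T\xi<\tfrac12\mu\sqrt\kappa R^2,\qquad y=y_t(x^*),\quad\|y-x_0\|\le2R.$$
The function $D_F(y,\cdot)$ increases along rays from $y$, and it is at least $\frac12\mu\sqrt\kappa R^2$ at distance $\kappa^{1/4}R$. So all these points lie in the stated ball. ∎

### B.4 Proof of Theorem 4.3

It suffices to prove each of the three terms separately. Take $x_0=0$.

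**The noise terms.** Let $f_i(x)=\frac\mu2\|x\|^2-\langle\mu x^*+\omega_i,x\rangle$ with $\omega_i\sim\mathcal N(0,\varsigma^2I_d)$. Assumption 3 holds in two cases:

- $d=r$ and $\varsigma^2=\mu\nu/2$;
- $\varsigma^2=\sigma^2/d$, with $d$ large.

Draw $x^*\sim\mathcal N(0,\frac{400\epsilon}{\mu d}I)$. Then $\Delta(0)\le\Delta_0$ with probability at least $0.9$.

A sample reveals only $\mu x^*+\omega_i$. If $\mathcal Q\le d\varsigma^2/(400\mu\epsilon)$, the posterior of $x^*$ is Gaussian with variance at least $200\epsilon/(\mu d)$ per coordinate. The success probability is then at most the probability that a chi-squared variable with $d$ degrees of freedom is below $d/100$. This is at most $(e/100)^{d/2}<0.17$, which is less than $0.9\cdot\frac23$. The two cases give the two noise terms.

**The curvature term.** We use exact gradients. The instance is a smoothed version of the chain of [17], randomly rotated as in [25].

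Put $m_0=\lfloor m/6\rfloor$ and $n_0=\lfloor m_0\sqrt{\kappa/22}\rfloor\ge m_0$. Let $u_1,\dots,u_{n_0}$ be uniformly random orthonormal vectors, and write $[x]_j=\langle u_j,x\rangle$. Define
$$\varphi(y)=\tfrac13\max\{y,0\}^3,\qquad\tilde\varphi(y)=\frac{\varphi(y)}{m_0^3}+\frac{\varphi(y-m_0)}{m_0^2}.$$
Let $F(x)=f(x)+\|x\|^2/(2n_0^2)$, where
$$\begin{aligned}f(x)=\min_t\Big\{&t+\varphi(4\|x\|-30n_0^2-t)\\&+\sum_{j=1}^{n_0}\big[\varphi(2[x]_j-2j-t)+\tilde\varphi([x]_j-2j-t)+\tilde\varphi(3[x]_j-2j-t)\big]\Big\}.\end{aligned}$$
The function $f$ is convex. Call a term *active* if its argument is positive at the minimizing $t$. At that $t$, the derivatives $\varphi'$ and $\tilde\varphi'$ of all terms sum to $1$. Hence the arguments of the $\varphi$-terms are at most $1$, and those of the $\tilde\varphi$-terms are at most $2m_0$.

*Spectrum.* Since $t\ge2[x]_1-3$, the radial term has negative argument whenever $\|x\|\le4n_0^2$. The second derivatives of the terms have positive sum, so the implicit function theorem shows that $f$ is twice continuously differentiable. Its Hessian is at most the Hessian in $x$ of the expression in braces. We bound the three kinds of term.

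- If the $j$-th $\varphi$-term is active, the two bounds on the $\tilde\varphi$-arguments force $|[x]_j|<2m_0$. Then $-4m_0-1<2j+t<4m_0$, which holds for at most $4m_0+1$ indices.
- Fewer than $m_0$ of the $\tilde\varphi$-terms have argument above $m_0$, since each such term has derivative above $1/m_0$. The others have $\tilde\varphi''\le2/m_0^2$.
- The radial term contributes a rank-one matrix plus at most $I/n_0^2$.

Thus at most $5m_0+1\le m$ eigenvalues of $\nabla^2F$ exceed $22/m_0^2$. All eigenvalues lie in $[n_0^{-2},102]$, because $\varphi''\le2$ and $\tilde\varphi''\le6$ at these arguments. Since $22n_0^2/m_0^2\le\kappa$ and $102n_0^2\le m^2\kappa\le L/\mu$, a rescaling of $F$ satisfies Assumption 2.

*Minimizer.* Since $\|\nabla f\|\le4$, we have $\|x^*\|\le4n_0^2$, so the radial term is inactive at $x^*$. The equation $x^*=-n_0^2\nabla f(x^*)$ then gives $[x^*]_j\le0$ and
$$n_0^2\le\sum_j|[x^*]_j|\le3n_0^2.$$
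Summing $2[x^*]_j-2j-t\le1$ over $j$ yields $t\ge-9n_0$. If $[x^*]_j<0$, some term of index $j$ is active, and so $|[x^*]_j|\le9n_0$. Also $F(0)\le0$ and $F(x^*)\ge t$, so $\Delta(0)\le9n_0$.

*Information.* Call $x$ *$i$-quiet* if $\|x\|\ge31n_0^2$, or if $|[x]_j|\le1/8$ for all $j\ge i$. In the first case $t\ge3\|x\|$, and in the second $t\ge-2i-5/4$. Either way, all terms of index $j>i$ have negative arguments. Near $x$, the function therefore agrees with its truncation to the indices $j\le i$.

Run the algorithm, answering its $i$-th query with this truncation, and count its output as a final query. The $i$-th query depends only on the random seed and on $u_1,\dots,u_{i-1}$. By Chebyshev's inequality and a union bound, for large $d$ the $i$-th query is $i$-quiet for all $i\le n_0$ with probability at least $0.9$. On that event all answers are the true ones.

If $x$ is $i$-quiet with $i\le n_0/18$, then $\|x-x^*\|^2\ge n_0^3/9$. This is immediate when $\|x\|\ge31n_0^2$. Otherwise it follows from the Cauchy–Schwarz inequality and
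$$\sum_{j>n_0/18}\big|[x-x^*]_j\big|\ge\frac{n_0^2}2-\frac{n_0}8\ge\frac{n_0^2}3.$$
Hence $\Delta(x)\ge n_0/18$.

Rescale the values and the argument of $F$ so that its strong convexity modulus is $\mu$ and $9n_0$ becomes $\Delta_0$. Such a point then has gap at least $\Delta_0/162>\epsilon$. Therefore $\mathcal Q+1>n_0/18=\Omega(m\sqrt\kappa)$. ∎
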